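# BACKWARD STABLE UZAWA METHODS FOR KKT SYSTEMS WITH A SEMIDEFINITE (1,1) BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian technique reduces a KKT system with a positive semidefinite (1,1) block $A$ and constraint matrix $B$ to a sequence of solves with $A+\gamma BB^T$. We ask whether this reduction can preserve backward stability when that matrix is ill-conditioned or singular. We scale $A$ and $B$ to unit norm and take $\gamma=1$. We assume only that each inner solve has a sufficiently small backward error $\eta$ and that the remaining arithmetic is equally accurate. The Uzawa algorithm can then stall at a backward error of order $\eta^{1/2}$, and no shift brings the worst case of either of its two standard implementations below order $\eta^{2/3}$. We prove that running one implementation after the other, with shifts of order $\eta$ and a suitable inner iteration for the Schur complement, gives a normwise backward error $O(\eta)$. The constant is independent of the dimensions and of all condition numbers. If $B$ has full column rank, then for each fixed $\epsilon>0$ this takes $O(\kappa(B)^{1+\epsilon}\log(1/\eta))$ solves. For an arbitrary $B$ with $p$ columns, a variant attains $O(\sqrt p\,\eta)$ with $O(p\log(1/\eta))$ solves.

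**1. Introduction.** Minimizing a convex quadratic function under linear equality constraints leads to the KKT system

$$\mathcal Kz\equiv\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}c\\d\end{pmatrix}\equiv b. \tag{1.1}$$

Throughout, $A$ is a symmetric positive semidefinite $n\times n$ matrix, $B$ is $n\times p$ with $p\le n$, and $b\ne0$.

When $A$ is singular it has no Schur complement. Golub & Greif [7] handle this by passing to the equivalent system whose (1,1) block is $A+\gamma BB^T$ (see also [5]) and applying the Uzawa algorithm [1]. Almost all the work is then done by a positive definite solver. For this reason their reformulation is now used in interior methods on GPUs [14, 15].

In [7] the parameter is to be chosen so that the Schur complement and the new (1,1) block are both well conditioned, and $\gamma=\|A\|/\|B\|^2$ is recommended on experimental grounds. But if some unit vector is nearly annihilated by both $A$ and $B^T$, then the block is ill-conditioned for every $\gamma$. This does not prevent a small backward error in the inner solves, which raises the following question. *Given only a routine that solves the augmented systems with backward error $\eta$, can we solve (1.1) with backward error $O(\eta)$, whatever the conditioning?*

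We show that this is possible, although the usual forms of the Uzawa algorithm do not achieve it. One form recomputes $x$ from $y$ in every step, and the other updates $x$ by increments. They agree in exact arithmetic, and they lose accuracy for different reasons. After a shift of both diagonal blocks by a multiple of $\eta$, the first form delivers a starting point from which the second is stable. The main result, Theorem 4.4, does not even require $\mathcal K$ to be nonsingular. We also show that, up to a constant factor, the value of $\gamma$ recommended in [7] is the largest for which such a result can hold.

The closest earlier work is by Jiránek & Rozložník [13]. They model the inner solves as we do and compare three ways of recovering $x$. Their residual bounds assume a numerically nonsingular (1,1) block and contain its condition number. The analysis of the augmented method by Pacaud et al. [14] also assumes numerical nonsingularity. The convergence theory of inexact Uzawa methods [3, 4] takes the residuals to be exact. The mixed block elimination of Govaerts and Pryce [9, 10] uses a black-box solver, and it too finds a good $y$ first and corrects afterwards. It is designed for well-conditioned matrices with a narrow border. We know of no earlier black-box Schur complement method whose backward error bound is free of conditioning assumptions.

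Several of our tools are familiar. The role of recursively updated residuals and of large intermediate iterates is explained by Greenbaum [11] and van der Vorst & Ye [16]. A shift at the level of the rounding errors is used for Cholesky QR in [6]. Inexact second-order Richardson iterations are analyzed by Golub & Overton [8], and nested polynomial iterations are standard in multilevel preconditioning [2].

Section 2 sets up the error model and gives the lower bounds. Section 3 presents the two-stage algorithm and proves its stability, given a crude solver for the Schur complement. Section 4 constructs three such solvers and discusses $\gamma$. Section 5 contains concluding remarks.

**2. The limiting accuracy of the Uzawa algorithm.** Norms without a subscript are 2-norms, and $\|v\|_H=(v^THv)^{1/2}$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. In proofs, $O(Y)$ denotes a quantity of norm $\lesssim Y$.

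**2.1. The setting.** Choose positive numbers $\alpha\ge\|A\|$ and $\beta\ge\|B\|$. Divide the two block equations by $\alpha$ and $\beta$ respectively, and take $\beta y/\alpha$ as the new multiplier. We may then assume

$$\|A\|\le1,\qquad\|B\|\le1. \tag{2.1}$$

We take $\gamma=1$, which is $\alpha/\beta^2$ in the original units. The backward error of an approximate solution of the scaled system is

$$\omega(z)=\frac{\|b-\mathcal Kz\|}{\|z\|}=\min\{\|\Delta\|:(\mathcal K+\Delta)z=b\}.$$

With $\alpha=\max\{\|A\|,\|B\|\}$ and $\beta=\|B\|$, it also bounds the relative normwise backward error of the unscaled system.

For a shift $s\ge0$ put

$$M=A+BB^T+sI,\qquad f=c+Bd.$$

We make two assumptions on the computation.

* **(A1)** Given $r$, the inner solver returns $w=\operatorname{solve}(r)$ with $\|r-Mw\|\le\eta\|w\|$.
* **(A2)** A sum of at most three terms of the form $\pm Bv$, $\pm B^Tv$ or $tv$, with $|t|\le4$, is evaluated with an error of norm at most $\eta$ times the sum of the norms of the vectors $v$.

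The errors are otherwise arbitrary and may change from call to call. The solver may be iterative, with (A1) as its stopping test. In floating-point arithmetic with unit roundoff $\mathbf u$, barring underflow and overflow, a Cholesky solver and ordinary products satisfy both assumptions with $\eta=O(n^2\mathbf u)$, provided $s$ is at least a fixed multiple of this $\eta$ [12, Chaps. 3 and 10].

**2.2. Example.** Whatever rule generates the multipliers $y_0=0,y_1,y_2,\dots$, there are two standard ways to obtain the matching primal iterates:

$$x_k=\operatorname{solve}(f-By_k), \tag{2.2}$$

$$x_0=\operatorname{solve}(f),\qquad x_k=x_{k-1}+\operatorname{solve}\big(-B(y_k-y_{k-1})\big). \tag{2.3}$$

The form used in [7] is (2.2). We test both on a nonsingular $3\times3$ system with a singular (1,1) block:

$$A=aa^T,\quad a=\begin{pmatrix}\sqrt{1-\lambda}\\ \sqrt\lambda\end{pmatrix},\quad B=\mathbf e_1,\quad d=0,\qquad 2\eta\le\lambda\le\tfrac12. \tag{2.4}$$

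Here $\mathbf e_i$ is a coordinate vector. We write $[x]_i$ for the components of $x$.

PROPOSITION 2.1. *Let $\eta\le1/8$ and $\lambda=\eta^{2/3}$. For every $s\ge0$ and each of (2.2) and (2.3), there are a vector $c$ and solver errors obeying (A1) such that*

$$\omega(x_k,y)\ge\eta^{2/3}/31\quad\text{for all }k\text{ and all }y.$$

*This holds for every rule generating the multipliers, with all other arithmetic exact. For (2.2) with $s=0$ and $\lambda=2\eta$, the lower bound can be raised to $\eta^{1/2}/36$.*

*Proof.* The matrix $A+BB^T$ has trace 2 and determinant $\lambda$, so $\|M^{-1}\|\le2/\lambda\le1/\eta$. Let $w^0=M^{-1}r$. For any unit vector $e$, the vector

$$w=w^0+\tfrac\eta2\|w^0\|M^{-1}e \tag{2.5}$$

satisfies $\frac12\|w^0\|\le\|w\|\le\frac32\|w^0\|$, and therefore obeys (A1). Also,

$$\phi:=M^{-1}B=\frac1{\lambda+2s+s^2}\begin{pmatrix}\lambda+s\\-\sqrt{\lambda(1-\lambda)}\end{pmatrix},\qquad\|\phi\|\ge\frac1{4\sqrt\lambda}\ \text{ if }s\le\lambda.$$

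Write $x=x_k$, $z=(x,y)$ and $\nu=\|b-\mathcal Kz\|$. The third and first equations of (1.1) give

$$|[x]_1|\le\nu,\qquad\|z\|\le2\|x\|+\nu+|[c]_1|. \tag{2.6}$$

Suppose first that $s>\lambda$. Take $c=\mathbf e_2$ and exact solves, so that the two forms coincide. Then $[Mx]_2=1$, and the second component of the residual is $s[x]_2$. Hence $\nu\ge\lambda\|x\|$, and (2.6) gives $\omega\ge\lambda/3$.

Next let $s\le\lambda$ and consider (2.2), again with $c=\mathbf e_2$. In (2.5) take $e=\pm\phi/\|\phi\|$, with the sign of $[w^0]_1$. Since $B^TM^{-1}e=\pm\|\phi\|$,

$$|[x]_1|\ge\tfrac\eta2\|w^0\|\,\|\phi\|\ge\frac{\eta\|x\|}{12\sqrt\lambda}.$$

By (2.6), $\omega\ge\eta/(25\sqrt\lambda)$. This proves both claims about (2.2).

Finally let $s\le\lambda=\eta^{2/3}$ and consider (2.3) with $c=\mathbf e_1$. Take $e=\mathbf e_2$ in the first solve, where $w^0=\phi$, and let the later solves be exact. These do not change $[Mx]_2$, so $[Mx]_2=\eta\|\phi\|/2\ge\lambda/8$. From $|[Ax]_2|\le\nu$ and $|[x]_1|\le\nu$ we get $\lambda|[x]_2|\le2\nu$. Therefore $\|x\|\le3\nu/\lambda$, and

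$$\lambda/8\le|[Ax]_2|+s|[x]_2|\le3\nu.$$

Now (2.6) gives $\|z\|\le(6+1+24)\nu/\lambda$. □

The usual remedy is iterative refinement, in which

$$x^+=x+\operatorname{solve}(r-Bv). \tag{2.7}$$

Here $r$ is a freshly computed residual of the first block equation and $v$ is the correction to $y$. The third scheme of [13] also has this form.

PROPOSITION 2.2. *Consider (2.4) with $c=\mathbf e_2$ and $s\le\lambda$. Suppose that $r$ in (2.7) may carry any error of norm at most $\eta\|x\|$. Then this error and the solver error can be chosen so that, for all $y$ and $y^+$,*

$$\max\{\omega(x,y),\,\omega(x^+,y^+)\}\ge\eta^2\lambda^{-3/2}/93.$$

*Proof.* Choose the error in $r$ so that $|[r]_2|\ge\eta\|x\|$. In (2.5) take $e=\pm\phi/\|\phi\|$ with the sign of $[x+w^0]_1$. With $\xi=|[x]_1|+|[x^+]_1|$, it follows that $\|w^0\|\le8\sqrt\lambda\,\xi/\eta$ and $|[w^0]_1|\le\xi$. Hence

$$\eta\|x\|\le|[Mw^0]_2|\le\sqrt\lambda\,\xi+2\lambda\|w^0\|.$$

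Using $\lambda\ge2\eta$ and $\|x^+\|\le\|x\|+\frac32\|w^0\|$, we find that $\|x\|$ and $\|x^+\|$ are both at most $23\lambda^{3/2}\xi/\eta^2$. One of the two vectors has a first component of modulus at least $\xi/2$. Apply (2.6) to it. □

If $s$ is at most a fixed multiple of $\eta$, take $\lambda=\max\{2\eta,s\}$. The backward errors of refinement then need not settle below order $\eta^{1/2}$.

**3. A two-stage algorithm.** In the example, (2.2) fails because every solve puts a new error into the constraint residual. Form (2.3) fails because its first iterate is much larger than the solution, and the error made there is never removed. This suggests using (2.2) until the remaining corrections are small, and then changing to (2.3).

**3.1. The algorithm.** From now on $0<s\le1/4$ and $\delta:=\eta/s\le1/2$. We work with the regularized system

$$Mx+By=f,\qquad B^Tx-sy=d, \tag{3.1}$$

which always has a unique solution. Its (negative) Schur complement is

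$$S=B^TM^{-1}B+sI.$$

Since $BB^T\preceq M$, we have $sI\preceq S\preceq\frac54I$.

Let $(x,g)=\operatorname{step}(f,d;y)$ denote the computation

$$x=\operatorname{solve}(f-By),\qquad g=B^Tx-sy-d.$$

For a positive definite $H$, we call a routine $\Phi$ a *$\rho$-solver for $H$* if its computed output satisfies

$$\|\Phi(h)-H^{-1}h\|_H\le\rho\|h\|_{H^{-1}}\quad\text{for every }h.$$

Let $\Phi$ be a $\frac13$-solver for $S$, and let $m=\lceil\log_2(1/\eta)\rceil$.

> **Stage 1.** Set $y_0=0$ and $(x_0,g_0)=\operatorname{step}(f,d;y_0)$. For $k=0,\dots,m-1$:
>
> $\qquad y_{k+1}=y_k+\Phi(g_k),\qquad(x_{k+1},g_{k+1})=\operatorname{step}(f,d;y_{k+1}).$
>
> **Stage 2.** Set $h_0=g_m$. For $k=0,\dots,m-1$:
>
> $\qquad v_k=\Phi(h_k),\qquad(w_k,h_{k+1})=\operatorname{step}(0,-h_k;v_k).$
>
> **Output.** $\hat z=(x_m,y_m)+(w_0,v_0)+\dots+(w_{m-1},v_{m-1})$, summed from right to left.

Both stages are the Uzawa algorithm preconditioned by $\Phi$. The first has the form (2.2). The second has the form (2.3), with the constraint residual updated recursively.

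**3.2. The error of one step.** Since $M\succeq sI$, every $v\in\mathbb R^p$ satisfies

$$s\big(\|M^{-1}Bv\|^2+\|v\|^2\big)\le\|v\|_S^2. \tag{3.2}$$

By duality, for $e\in\mathbb R^n$ and $e'\in\mathbb R^p$,

$$\|B^TM^{-1}e\|_{S^{-1}}\le s^{-1/2}\|e\|,\qquad\|e'\|_{S^{-1}}\le s^{-1/2}\|e'\|. \tag{3.3}$$

Each of (3.2) and (3.3) costs a factor $s^{-1/2}$. A backward error $\eta$ thus becomes a relative error of order $\delta$ in the norms defined by $S$. The next lemma makes this precise.

LEMMA 3.1. *Let $z_*=(x_*,y_*)$ solve (3.1) for an arbitrary right-hand side $(f,d)$. Let $(x,g)=\operatorname{step}(f,d;y)$, and put $R=\|z_*\|+s^{-1/2}\|y-y_*\|_S$. Then*

$$\|x\|+\|y\|+\|g\|\lesssim R, \tag{3.4a}$$

$$\|f-Mx-By\|+\|g-(B^Tx-sy-d)\|\lesssim\eta R, \tag{3.4b}$$

$$\|g+S(y-y_*)\|_{S^{-1}}\lesssim\delta\sqrt s\,R, \tag{3.4c}$$

$$\|(x,y)-z_*\|\lesssim s^{-1/2}\|y-y_*\|_S+\delta R. \tag{3.4d}$$

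*If $(f,d)=(0,-h)$, then $y_*=S^{-1}h$ and $\sqrt s\,R\le\|h\|_{S^{-1}}+\|y-y_*\|_S$.*

*Proof.* Let $x^0=M^{-1}(f-By)=x_*-M^{-1}B(y-y_*)$. By (3.2), $\|x^0\|$ and $\|y\|$ are at most $R$. By (3.1), $\|f\|\le4R$ and $\|d\|\le2R$.

Put $e=f-Mx-By$. Assumptions (A1) and (A2) give $\|e\|\le\eta(\|x\|+5R)$. Since $x=x^0-M^{-1}e$,

$$\|x\|\le R+\delta(\|x\|+5R).$$

Hence $\|x\|\le7R$ and $\|e\|\lesssim\eta R$. By (A2), the error $e'$ made in evaluating $g$ is also $O(\eta R)$. This proves (3.4a) and (3.4b). Inequality (3.4d) follows from (3.2) and $\|M^{-1}e\|\lesssim\delta R$.

Next, $B^Tx^0-sy-d=-S(y-y_*)$. Therefore $g+S(y-y_*)=e'-B^TM^{-1}e$, and (3.3) gives (3.4c).

If $(f,d)=(0,-h)$, then $x_*=-M^{-1}By_*$ and $Sy_*=h$. By (3.2), $\sqrt s\,\|z_*\|\le\|y_*\|_S=\|h\|_{S^{-1}}$. □

**3.3. Backward stability.**

THEOREM 3.2. *There is an absolute constant $\delta_0>0$ with the following property. Assume (2.1), (A1) and (A2), let $\eta/\delta_0\le s\le1/4$, and let $\Phi$ be a $\frac13$-solver for $S$. Then the two-stage algorithm returns $\hat z$ with $\omega(\hat z)\le2s$.*

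*Proof.* Let $f$ denote the computed right-hand side, let $z_*$ solve (3.1) with this $f$, and put $\zeta=\|z_*\|$. Then $\|f\|+\|d\|\lesssim\zeta$. By (A2), also $\|c\|\lesssim\zeta$. Thus $\zeta>0$ and

$$f=c+Bd+O(\eta\zeta). \tag{3.5}$$

*Stage 1.* Put $E_k=\|y_k-y_*\|_S$ and $R_k=\zeta+s^{-1/2}E_k$. Apart from the rounding error of the addition,

$$y_{k+1}-y_*=S^{-1}\big(g_k+S(y_k-y_*)\big)+\big(\Phi(g_k)-S^{-1}g_k\big).$$

By (3.4c), the first term has $S$-norm $O(\delta\sqrt sR_k)$, and the second has $S$-norm at most $\frac13E_k+O(\delta\sqrt sR_k)$. Moreover $\|\Phi(g_k)\|\le\frac43s^{-1/2}\|g_k\|_{S^{-1}}\lesssim R_k$. The rounding error is therefore $O(\eta R_k)$, and $\eta\le\delta\sqrt s$. For small $\delta_0$ we obtain

$$E_{k+1}\le\tfrac12E_k+O(\delta\sqrt s\,\zeta).$$

Since $E_0\lesssim\zeta$ and $2^{-m}\le\eta\le\delta\sqrt s$, it follows that $E_m\lesssim\delta\sqrt s\,\zeta$ and $R_m\lesssim\zeta$. Lemma 3.1 now gives

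$$\|(x_m,y_m)-z_*\|\lesssim\delta\zeta,\qquad\|h_0\|_{S^{-1}}\lesssim\delta\sqrt s\,\zeta, \tag{3.6}$$

$$Mx_m+By_m=f+O(\eta\zeta),\qquad B^Tx_m-sy_m-d=h_0+O(\eta\zeta). \tag{3.7}$$

*Stage 2.* Put $\chi_k=\|h_k\|_{S^{-1}}$. Apply Lemma 3.1 with right-hand side $(0,-h_k)$ and $y=v_k$, and call the corresponding quantity $R_k'$. We have $\|v_k-S^{-1}h_k\|_S\le\frac13\chi_k$, so $\sqrt sR'_k\le\frac43\chi_k$. By (3.4c),

$$\chi_{k+1}\le\big(\tfrac13+O(\delta)\big)\chi_k\le\tfrac12\chi_k.$$

Together with (3.6) this yields $R_k'\lesssim2^{-k}\delta\zeta$. By (3.4a) and (3.4b),

$$\|(w_k,v_k)\|\lesssim2^{-k}\delta\zeta, \tag{3.8}$$

$$Mw_k+Bv_k=O(2^{-k}\eta\zeta),\qquad B^Tw_k-sv_k=h_{k+1}-h_k+O(2^{-k}\eta\zeta). \tag{3.9}$$

Also $\|h_m\|\lesssim\chi_m\lesssim\eta\zeta$.

*The output.* Let $t_k$ be the computed sum of the corrections with indices $k,\dots,m-1$. Then $\|t_k\|\le(1+\eta)(\|(w_k,v_k)\|+\|t_{k+1}\|)$, so (3.8) gives $\|t_k\|\lesssim2^{-k}\delta\zeta$. The total rounding error in forming $\hat z$ is thus $O(\eta\zeta)$. Adding (3.7) and (3.9), we find

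$$M\hat x+B\hat y=f+O(\eta\zeta),\qquad B^T\hat x-s\hat y=d+O(\eta\zeta).$$

By (3.6) and (3.8), $\|\hat z-z_*\|\lesssim\delta\zeta$. Hence $\zeta\le2\|\hat z\|$ for small $\delta_0$. Substituting (3.5) and the definition of $M$ gives

$$b-\mathcal K\hat z=s\begin{pmatrix}I&B\\0&-I\end{pmatrix}\hat z+O(\delta s\|\hat z\|).$$

The matrix on the right has norm at most $(1+\sqrt5)/2<2$. The result follows for small $\delta_0$. □

**4. Solvers for the Schur complement.** We must still construct $\Phi$. The difficulty is that products with $S$ are known only to a relative accuracy of order $\delta$, which is a constant, while $\kappa(S)$ may be of order $1/s$.

Let $\mu$ be a number with $s\le\mu\le\min\{1,\lambda_{\min}(S)\}$. Since $\|M\|\le3$, one admissible value is

$$\mu=s+\sigma_{\min}(B)^2/3. \tag{4.1}$$

**4.1. An averaged Uzawa iteration.** Let $\ell$ be the smallest power of two with $\ell\ge32/\mu$. Given $h$, set $v_0=0$ and

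$$(\,\cdot\,,g_j)=\operatorname{step}(0,-h;v_j),\qquad v_{j+1}=v_j+g_j.$$

Return the mean of $v_0,\dots,v_{\ell-1}$, formed by averaging pairs along a balanced binary tree.

PROPOSITION 4.1. *If $\delta$ is below an absolute constant, this routine is a $\frac13$-solver for $S$.*

*Proof.* Put $\chi=\|h\|_{S^{-1}}$, $e_j=v_j-S^{-1}h$ and $a_j=\|e_j\|_S$. Lemma 3.1, with (3.3) for the rounding error of the addition, gives

$$e_{j+1}=e_j-Se_j+\xi_j,\qquad b_j:=\|\xi_j\|_{S^{-1}}\lesssim\delta(\chi+a_j).$$

Since $\|S\|\le5/4$, for small $\delta$ we have

$$\|e_{j+1}\|^2-\|e_j\|^2\le-2a_j^2+2a_jb_j+\tfrac54(a_j+b_j)^2\le-\tfrac12a_j^2+O(\delta\chi^2).$$

Summing, and using $\|e_0\|^2\le\chi^2/\mu$, we obtain

$$\frac1\ell\sum_{j<\ell}a_j^2\le\Big(\frac1{16}+O(\delta)\Big)\chi^2.$$

The exact mean therefore has an error of $S$-norm at most $(\frac14+O(\delta))\chi$.

The mean of the numbers $\|v_j\|$ is $O(s^{-1/2}\chi)$. The tree has depth $t=\log_2\ell\lesssim s^{-1/2}$, and its rounding error is at most $(1+2\eta)^t-1\lesssim\delta\sqrt s$ times that mean. This adds $O(\delta\chi)$. □

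**4.2. A nested iteration.** The next two solvers use the matrices $H=S+\tau I$ with $0\le\tau\le4$. To compute a residual $r\approx h-Hv$, we take $g$ from $\operatorname{step}(0,0;v)$ and form $r=h+g-\tau v$. Then

$$\|r-(h-Hv)\|_{H^{-1}}\lesssim\delta\big(\|h\|_{H^{-1}}+\|v\|_H\big). \tag{4.2}$$

Indeed, Lemma 3.1 applies with $R=s^{-1/2}\|v\|_S$. Since $S\preceq H$, (3.4c) gives $\|g+Sv\|_{H^{-1}}\lesssim\delta\|v\|_H$. The final sum has rounding error $O(\eta(\|h\|+R))$, and $sI\preceq H\preceq6I$.

Momentum amplifies errors by a factor that grows with the condition number. We therefore use it only on problems whose condition number is at most a fixed $L\ge4$. Let $J=2+\lceil\log_L(1/\mu)\rceil$ and

$$H_0=3I,\qquad H_j=S+L^{1-j}I\quad(1\le j<J),\qquad H_J=S.$$

Then $H_j\preceq H_{j-1}\preceq LH_j$ for $1\le j\le J$. Put

$$q=1-L^{-1/2},\qquad\rho=\frac1{64L},\qquad\ell=\big\lceil2\sqrt L\,\ln(1024L^{3/2})\big\rceil.$$

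Define $\Phi_0(h)=h/3$. For $j\ge1$ define $\Phi_j(h)=v_\ell$, where $v_{-1}=v_0=0$,

$$v_{i+1}=(1+q^2)v_i-q^2v_{i-1}+\Phi_{j-1}(r_i), \tag{4.3}$$

and $r_i$ is the computed value of $h-H_jv_i$.

PROPOSITION 4.2. *If $L^2\delta$ is below an absolute constant, then each $\Phi_j$ is a $\rho$-solver for $H_j$. One call of $\Phi_J$ uses at most $2\ell^3\mu^{-\log_L\ell}$ inner solves.*

*Proof.* The routine $\Phi_0$ is a $3\eta$-solver, and $3\eta\le\rho$. Suppose the claim holds for $j-1$. Write $H=H_j$, $P=H_{j-1}$, $\chi=\|h\|_{H^{-1}}$ and $e_i=v_i-H^{-1}h$. Since $H\preceq P$,

$$\|P^{-1}r\|_H\le\|r\|_{H^{-1}},\qquad\|\Phi_{j-1}(r)-P^{-1}r\|_H\le\rho\|r\|_{H^{-1}}.$$

The rounding error of the sum (4.3) has $H$-norm at most $O(\delta)$ times the sum of the $H$-norms of its three vectors. With (4.2), these facts give

$$e_{i+1}=2qXe_i-q^2e_{i-1}+\xi_i,\qquad X=\frac{(1+q^2)I-P^{-1}H}{2q},$$

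$$\|\xi_i\|_H\le\rho\|e_i\|_H+C_1\delta\big(\chi+\|e_i\|_H+\|e_{i-1}\|_H\big), \tag{4.4}$$

where $C_1\ge1$ is absolute. Assume $\delta\le1/(256C_1L^2)$, so that $C_1\delta\le\rho$.

The matrix $P^{-1}H$ is self-adjoint in the $H$ inner product, and its spectrum lies in $[1/L,1]\subset[(1-q)^2,(1+q)^2]$. Hence the spectrum of $X$ lies in $[-1,1]$. In terms of the Chebyshev polynomials $U_k$ of the second kind,

$$e_i=q^i\big(U_i(X)-qU_{i-1}(X)\big)e_0+\sum_{k=0}^{i-1}q^kU_k(X)\xi_{i-1-k}, \tag{4.5}$$

and $\|U_k(X)\|_H\le k+1$.

Let $\theta=(1+q)/2$. Then $q\le\theta^2$, $\theta^{-2}\le2$, and

$$(i+1)\theta^i\le2\sqrt L,\qquad\sum_{k\ge0}(k+1)\theta^k=4L,\qquad\sum_{k\ge0}(k+1)q^k=L.$$

We claim that

$$\|e_i\|_H\le\big(8\sqrt L\,\theta^i+2C_1L\delta\big)\chi. \tag{4.6}$$

This is clear for $i=-1,0$. If it holds for all indices below $i$, then (4.4) gives

$$\|\xi_k\|_H\le\big(\tfrac12L^{-1/2}\theta^{k-1}+2C_1\delta\big)\chi,\qquad0\le k<i.$$

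The first term of (4.5) has $H$-norm at most $(2i+1)\theta^{2i}\chi\le4\sqrt L\,\theta^i\chi$. The sum has $H$-norm at most $(2\sqrt L\,\theta^{i-2}+2C_1L\delta)\chi$. This proves (4.6).

For $i=\ell$, both terms in the parentheses of (4.6) are at most $1/(128L)$. Thus $\Phi_j$ is a $\rho$-solver, and the error does not grow from one level to the next.

The number of inner solves satisfies $N_0=0$ and $N_j=\ell(N_{j-1}+1)$. Hence $N_J\le2\ell^J$, and $J\le3+\log_L(1/\mu)$. □

**4.3. A small number of constraints.** When $p$ is small we can build a factored approximate inverse of $S$ once and reuse it. For this we need a further assumption, which holds in floating-point arithmetic if $\eta\ge2p^2\mathbf u$.

* **(A3)** For matrices $X,Y$ of size at most $p\times p$, products are computed with error at most $\eta\|X\|\|Y\|$, and sums with error at most $\eta(\|X\|+\|Y\|)$.

Let $\tau_j=4(3/4)^j$, and let $J-1$ be the first index at which $\tau_j\le s/3$. Put $H_j=S+\tau_jI$ for $j<J$, and $H_J=S$. Starting from $T_0=\frac7{16}I$, take one Newton–Schulz step for each shift:

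$$T_j=T_{j-1}\cdot\tfrac12\big(3I-T_{j-1}^T(H_jT_{j-1})\big),\qquad j=1,\dots,J.$$

The product $H_jT_{j-1}$ is computed column by column as in (4.2), with $h=0$. Altogether this takes $pJ=O(p\log(1/s))$ inner solves.

PROPOSITION 4.3. *If (A3) holds and $\sqrt p\,\delta$ is below an absolute constant, then $\Phi(h)=T_J(T_J^Th)$ is a $\frac13$-solver for $S$.*

*Proof.* We show by induction that $\|T_j^TH_jT_j-I\|\le1/4$. For $j=0$ this follows from $4I\preceq H_0\preceq\frac{21}4I$.

Write $T=T_{j-1}$, $H=H_j$ and $G=T^THT$. Since $\frac34H_{j-1}\preceq H\preceq H_{j-1}$, the spectrum of $G$ lies in $[9/16,5/4]$. In particular, $\|H^{1/2}T\|\lesssim1$ and $\|T\|\lesssim s^{-1/2}$.

By (4.2), the first computed product is $HT+F$ with $\|H^{-1/2}F\|\lesssim\sqrt p\,\delta$. Its norm is $O(1)$. By (A3), the remaining operations contribute errors $O(\eta s^{-1/2})=O(\delta)$. Hence

$$H^{1/2}T_j=\tfrac12H^{1/2}T(3I-G)+O(\sqrt p\,\delta),$$

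$$T_j^THT_j=\tfrac14G(3I-G)^2+O(\sqrt p\,\delta).$$

The function $t(3-t)^2/4$ maps $[9/16,5/4]$ into $[4/5,1]$, which completes the induction.

Since $T_J$ is square, it follows that $\|S^{1/2}T_JT_J^TS^{1/2}-I\|\le1/4$. The two products in $\Phi(h)$ add an error of $S$-norm $O(\eta s^{-1/2}\|h\|_{S^{-1}})=O(\delta\|h\|_{S^{-1}})$. □

The preceding results combine as follows.

THEOREM 4.4. *There are an absolute constant $C$ and, for each $\epsilon>0$, a constant $C_\epsilon$ depending only on $\epsilon$, with the following property. Let $A$ be positive semidefinite, assume (2.1), (A1) and (A2), and let $0<s\le1/4$. The two-stage algorithm, with a suitable $\Phi$, returns $\hat z$ with*

$$\omega(\hat z)\le2s$$

*in each of the following cases:*

1. *$s\ge C\eta$, using at most $C\mu^{-1}\log(1/\eta)$ inner solves;*
2. *$s\ge C_\epsilon\eta$, using at most $C_\epsilon\,\mu^{-(1+\epsilon)/2}\log(1/\eta)$ inner solves;*
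3. *$s\ge C\sqrt p\,\eta$ and (A3) holds, using at most $Cp\log(1/\eta)$ inner solves.*

*The matrix $A$ is accessed only through the inner solver.*

*Proof.* The algorithm calls $\Phi$ a total of $2m$ times and makes $2m+1$ further solves. Apply Theorem 3.2 together with Proposition 4.1, 4.2 or 4.3. In the second case $\log_L\ell\to1/2$ as $L\to\infty$, so we fix $L=L(\epsilon)$ with $\log_L\ell\le(1+\epsilon)/2$. □

If $\|B\|=1$ and $B$ has full column rank, then (4.1) gives $\mu^{-1}\le3\kappa(B)^2$. The second count is then $O(\kappa(B)^{1+\epsilon}\log(1/\eta))$. Apart from $\epsilon$, this is the usual exact-arithmetic bound for conjugate gradients on the Schur complement. The condition number of $A+BB^T$ enters neither the error nor the number of solves.

**4.4. The choice of $\gamma$.** Let $\|A\|=\|B\|=1$. Taking $\gamma\ll1$ can spoil the Schur complement: for $A=\operatorname{diag}(1,0)$, $B=I$ and no shift, its condition number is $1+1/\gamma$. For $\gamma\ge1$ the augmented block has norm at least $\gamma$, so a solver with relative backward error $\eta$ may leave a residual of norm $\gamma\eta\|w\|$. No outer iteration that relies on the solver alone can recover this loss.

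PROPOSITION 4.5. *Let $\gamma\ge1$. Suppose a deterministic method accesses $A$ only through solves with matrices $A+\gamma BB^T+sI$, $s\ge0$, whose residuals are bounded by $\gamma\eta\|w\|$. Then for some such solver and some nonsingular system (1.1) with $\|A\|=\|B\|=1$, its output satisfies $\omega\ge\min\{1,\gamma\eta\}/5$.*

*Proof.* Put $t=\min\{1,\gamma\eta\}$, $B=\mathbf e_1$, $c=\mathbf e_2$ and $d=0$. Let $A$ be either $\operatorname{diag}(1,t)$ or $\operatorname{diag}(1,t/2)$. Exact solves for the first matrix are admissible for both, so the method returns the same $z$ for both.

Let $\nu$ be the larger of the two residual norms. The third and first equations give $|[x]_1|\le\nu$ and $|y|\le2\nu$. Subtracting the two second equations gives $t|[x]_2|\le4\nu$. Hence $\|z\|\le5\nu/t$. □

The order $\eta$ in the first two cases of Theorem 4.4 is therefore optimal for such methods. They cannot attain it uniformly once $\gamma$ is much larger than $\|A\|/\|B\|^2$.

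**5. Conclusions.** For a positive semidefinite (1,1) block, any backward stable solver for the slightly shifted augmented block yields a backward stable solver for the KKT system. Ill-conditioning of that block limits the two usual forms of the Uzawa algorithm, but it does not limit their combination. The choice $\gamma=\|A\|/\|B\|^2$ bounds the number of solves in terms of $B$ and $\eta$ alone, and it does so without loss in the order of the backward error.

Our backward errors are normwise, and the perturbation need not preserve the zero block. The lower bounds concern the worst errors that the model allows, and a particular Cholesky code may behave better. We have not run numerical experiments or optimized the constants, and those of the nested iteration are large. Indefinite (1,1) blocks are not covered.

[1] K. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-Linear Programming.* Stanford University Press, 1958.

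[2] O. Axelsson and P. S. Vassilevski. Algebraic multilevel preconditioning methods. I. *Numer. Math.*, 56:157–177, 1989.

[3] J. H. Bramble, J. E. Pasciak, and A. T. Vassilev. Analysis of the inexact Uzawa algorithm for saddle point problems. *SIAM J. Numer. Anal.*, 34:1072–1092, 1997.

[4] H. C. Elman and G. H. Golub. Inexact and preconditioned Uzawa algorithms for saddle point problems. *SIAM J. Numer. Anal.*, 31:1645–1661, 1994.

[5] M. Fortin and R. Glowinski. *Augmented Lagrangian Methods.* North-Holland, 1983.

[6] T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa. Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices. *SIAM J. Sci. Comput.*, 42:A477–A503, 2020.

[7] G. H. Golub and C. Greif. Techniques for solving general KKT systems. Report, SCCM Program, Stanford University, 2000. See also: On solving block-structured indefinite linear systems. *SIAM J. Sci. Comput.*, 24:2076–2092, 2003.

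[8] G. H. Golub and M. L. Overton. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. *Numer. Math.*, 53:571–593, 1988.

[9] W. Govaerts. Stable solvers and block elimination for bordered systems. *SIAM J. Matrix Anal. Appl.*, 12:469–483, 1991.

[10] W. Govaerts and J. D. Pryce. Mixed block elimination for linear systems with wider borders. *IMA J. Numer. Anal.*, 13:161–180, 1993.

[11] A. Greenbaum. Estimating the attainable accuracy of recursively computed residual methods. *SIAM J. Matrix Anal. Appl.*, 18:535–551, 1997.

[12] N. J. Higham. *Accuracy and Stability of Numerical Algorithms.* Second edition, SIAM, 2002.

[13] P. Jiránek and M. Rozložník. Maximum attainable accuracy of inexact saddle point solvers. *SIAM J. Matrix Anal. Appl.*, 29:1297–1321, 2008.

[14] F. Pacaud, S. Shin, A. Montoison, M. Schanen, and M. Anitescu. Condensed interior-point methods for scalable nonlinear programming on GPUs. arXiv:2405.14236.

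[15] S. Regev, N.-Y. Chiang, E. Darve, C. G. Petra, M. A. Saunders, K. Świrydowicz, and S. Peleš. A hybrid direct-iterative method for solving KKT linear systems. arXiv:2110.03636.

[16] H. A. van der Vorst and Q. Ye. Residual replacement strategies for Krylov subspace iterative methods for the convergence of true residuals. *SIAM J. Sci. Comput.*, 22:835–852, 2000.
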